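# MINIMAL PENALTIES FOR SAME-REALIZATION PREDICTIONS IN AUTOREGRESSIVE PROCESSES WITH NON-SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unconditional mean squared error of the ordinary least squares forecast of an AR(∞) process, when the order $m$ is selected from the data and the noise law need not be smooth. For candidate orders up to $K_n\asymp\log n$, we construct moving averages with bounded noise for which every penalty $x_nm/n$ with $x_n\le c\log n$ gives an infinite error for all large $n$. The order $\log n$ is sharp for bounded noise. Indeed, for contractive, polynomially decaying coefficients and any sub-Gaussian noise, the data driven choice $x_n=4K_n\max_tX_t^2$ satisfies a bias-plus-penalty oracle inequality up to a constant, provided order zero is a candidate. We also show that, for ARMA processes with a continuous noise law, the Hölder condition of Ing and Wei is necessary for the efficiency of AIC. For contractive coefficients $aj^{-\gamma}$ with $a>0$, in contrast, the inverse Gram matrix has bounded moments for every sub-Gaussian noise when $K_n\to\infty$ and $K_n^3\log n=o(n)$.

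**Key words:** Model selection, minimal penalty, oracle inequality, autoregressive process, Schäffer's problem.

## 1 Introduction

Let $(X_t)$ be the stationary solution of
$$X_t=\sum_{j\ge1}\theta_j^*X_{t-j}+\xi_t,\tag{1.1}$$
where the $\xi_t$ are i.i.d., centred, and normalized to have variance one. One fits autoregressions of orders $m\le K_n$ by least squares, selects an order, and forecasts the next value of the same trajectory.

Shibata [13] proved that AIC is efficient for forecasting an independent copy of the process. Ing and Wei [5, 6] proved efficiency for the observed trajectory. Among their assumptions is

**(H)** the distribution function of $\xi_0$ is Hölder continuous with some positive exponent.

It serves to bound the moments of the inverse Gram matrix. The earlier bounds [2, 3] and the recent extension to heteroscedastic errors [18] also rest on smoothness assumptions. For independent rows, the role of small-ball conditions is analysed in [8].

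Kamila [7] proposed to dispense with smoothness by using τ-mixing. That paper takes $K_n\asymp\log n$ and the penalty $xm/n$ with $x\ge4$. It states oracle inequalities on an event where the Gram matrices are close to their means, whose complement has probability $O(n^{-2})$. The natural improvement is to remove this event and bound the full prediction error, as Ing and Wei do. We determine what this costs.

Our contributions are the following. The precise assumptions are in Section 3.

(i) For $K_n\asymp\log n$, the improvement is impossible for every constant $x$, and even for $x\le c\log n$. The error can be infinite for a moving average whose noise is bounded and has a density.

(ii) In the same range of orders, with order zero allowed, the choice $x=4K_n\max_tX_t^2$ gives an oracle inequality for every sub-Gaussian noise. For bounded noise the minimal penalty therefore has the size of BIC.

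(iii) For every ARMA process with a continuous noise law, AIC has infinite error for large $n$ if (H) fails.

(iv) For positive power-law coefficients and sub-Gaussian noise, the inverse moment bounds hold without any smoothness, for orders up to nearly $n^{1/3}$.

It is elementary that atoms can make a Gram matrix singular. We know of no earlier necessity result for continuous laws or for selected forecasts, and of no earlier inverse moment bound of this kind for discrete noise.

Results (i) and (ii) rest on a link with Schäffer's problem on norms of inverse matrices. The answer to that problem in dimension $K$ has order $\sqrt K$ [12, 4, 10]. We borrow the dilation argument for its upper bound (see [9]) and a variant of the test functions of Szehr and Zarouf [15]. The idea behind (iv), that slowly decaying coefficients smooth a discrete noise, goes back in one dimension to Wintner [17].

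Section 2 gives the setting and four preliminary results. Section 3 states the theorems, Section 4 works out an example, and Section 5 contains the proofs.

## 2 Model Selection Approach and Preliminary Results

### 2.1 Model Selection Approach

Write $K=K_n$. We observe $X_{1-K},\dots,X_n$, so that all orders use the same $n$ responses. Put $\mathbf x_i=(X_{t-i})_{t=1}^n$, $\mathbf M_m=[\mathbf x_1,\dots,\mathbf x_m]$, and
$$Q_m=\min_{\theta\in\mathbb R^m}\|\mathbf x_0-\mathbf M_m\theta\|^2,\qquad \widehat X(m)=\sum_{i=1}^m\widehat\theta_{m,i}X_{n+1-i}.$$
Here $\widehat\theta_m$ is the minimizer of least norm, and $\widehat X(0)=0$. Given a possibly random $x_n\ge0$, let
$$\widehat m\in\operatorname*{argmin}_{0\le m\le K}\{Q_m+x_nm\}.\tag{2.1}$$
This is the criterion with penalty $x_nm/n$. The same-realization risk of a fixed or selected order is
$$\ell(\widehat m)=\mathbb E\big(X_{n+1}-\widehat X(\widehat m)\big)^2-1 .$$
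It is infinite exactly when $\mathbb E\widehat X(\widehat m)^2=\infty$.

Let $f_m$ be the best linear predictor of $X_{n+1}$ from the last $m$ values, with coefficients $\theta_m^*$. Let $f_\infty=X_{n+1}-\xi_{n+1}$. The bias is $b_m=\mathbb E(f_m-f_\infty)^2$, and $\ell(\widehat m)=\mathbb E(\widehat X(\widehat m)-f_\infty)^2$.

We use three assumptions, which correspond to A1, A2 and A6 of [7].

**A1:** $\sum_j|\theta_j^*|<1$, and $|\theta_j^*|=O(j^{-\gamma})$ for some $\gamma>1$.

**A2:** $\xi_0$ is sub-Gaussian.

**A3:** $K=\lfloor C_K\log n\rfloor$ for some $C_K>0$.

### 2.2 Notations

- $L$ is the lag operator. Power series are identified with their coefficient sequences, and vectors are padded with zeros when needed.
- $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms.
- The Mahler measure of $v=c\prod(z-z_i)$ is $\mathcal M(v)=|c|\prod\max(1,|z_i|)$.
- $\widehat\Sigma=\mathbf M_K^\top\mathbf M_K/n$ and $\Sigma=\mathbb E\widehat\Sigma$. The least singular value of $\mathbf M_m$ is $\sigma_m$.
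- $\widehat R=\max_{1-K\le t\le n}|X_t|$.
- The positive constants $c,C$ may change from line to line. They do not depend on $n$, except where $n$ has been fixed.

Under A1 we have $X=\psi(L)\xi$, with $\|\psi\|_1<\infty$ and $|\psi|\ge1/2$ on the unit circle. Hence
$$\tfrac14\|u\|^2\le\operatorname{Var}\big(u(L)X_0\big)\le C\|u\|^2.\tag{2.2}$$

### 2.3 Preliminary Results

Let $\Gamma=\{\|\widehat\Sigma-\Sigma\|_{\rm op}\le1/8\}$. Under A1, $\widehat\Sigma\succeq I/8$ on this event. The first result is standard.

**Proposition 1.** *Assume A1 and A2. If $K^2=o(n)$, then $\mathbb P(\Gamma^c)\le e^{-cn/K}$ for large $n$. Under A3 there is, for large $n$, an event $\Omega\subset\Gamma$ with $\mathbb P(\Omega^c)\le n^{-3}$ on which*
$$\max_{m\le K}\|\widehat\theta_m-\theta_m^*\|^2\le C\log n/n .$$

The next two results are deterministic. The first says that a large residual at one order prevents near-singularity at the next.

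**Proposition 2.** *Assume A3 and let $n$ be large. For all data and all $1\le m\le K$,*
$$Q_{m-1}\ge4K\widehat R^2\quad\Longrightarrow\quad\sigma_m\ge\widehat R\,(4n)^{-K(K+1)}.$$

The second shows that the factor $K$ is needed, even when all lower orders fit badly.

**Proposition 3.** *Assume A3. There is $c_*>0$, depending only on $C_K$, such that the following holds for large $n$. There exist data $X^0$ bounded by $2/3$, an integer $d<K$, and a real polynomial $v$ of degree $d$ with $v(0)=1$, such that:*

1. *$v(L)X_t^0=0$ for $d+1-K\le t<n$;*
2. *$\mathbf M_d$ has full column rank;*
3. *$Q_m>c_*(d+1-m)\log n$ for $0\le m\le d$.*

The last result quantifies the smoothing produced by the remote past.

**Proposition 4.** *Let $\theta_j^*=aj^{-\gamma}$ with $a>0$ satisfy A1. For any noise law and any $T\ge2$, the vector $(X_1,\dots,X_T)$ has a density bounded by $\exp(CT^2\log T)$, where $C$ does not depend on $T$.*

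## 3 Lower Bounds and Oracle Inequality for Same-Realization Prediction

**Theorem 3.1.** *Assume A3. Let $\vartheta$ be a polynomial with $\vartheta(0)=1$ such that the coefficients defined by $1/\vartheta(z)=1-\sum\theta_j^*z^j$ satisfy A1. Examples are $\vartheta=1$ and $\vartheta=1+z/3$.*

*There is a symmetric noise law on $[-2,2]$, with a density and variance one, such that $X=\vartheta(L)\xi$ has the following property. For all large $n$ and every possibly random $x_n\in[0,c_*\log n]$, the rule (2.1) satisfies*
$$\ell(\widehat m)=\infty .$$

**Theorem 3.2.** *Assume A1–A3. Let $x_n\ge4K\widehat R^2$, and let $\bar x_n$ be deterministic with $\mathbb P(x_n>\bar x_n)\le n^{-3}$. Then, for large $n$, the rule (2.1) satisfies*
$$\ell(\widehat m)\le C\min_{1\le m\le K}\Big\{b_m+\bar x_n\frac mn\Big\}.\tag{3.1}$$
*The constant depends only on the law of the process and on $C_K$.*

Some remarks are in order.

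- The choice $x_n=4K\widehat R^2$ is fully data driven. It allows $\bar x_n=O(\log n)$ for bounded noise and $\bar x_n=O(\log^2n)$ under A2. By Theorem 3.1, replacing $4$ by a small enough constant can make the risk infinite.
- Theorem 3.1 also holds if order zero is removed from (2.1). So, for the risk $\ell$, no choice of constants gives an inequality of the form of [7, Theorem 3.2].
- We study ordinary least squares, as in [6] and in formula (2.14) and the proofs of [7]. The definition (2.2) of [7] restricts the coefficients to a compact set, which would make the risk finite. Our lower bounds do not concern that variant, nor statements made only on a good event.
- We do not identify the best constant in the penalty or in (3.1).

The next result applies to every ARMA process and every continuous noise law that violates (H). It does not use A1–A3.

**Theorem 3.3.** *Let $X$ be a causal ARMA$(p,q)$ process whose noise has a continuous distribution function that does not satisfy (H). Let $K\ge p+2$ and $n\ge K+p+4$. Let $\widehat m\in\{0,\dots,K\}$ be any function of the data such that*
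$$Q_{\widehat m}\le\alpha_nQ_{p+2}+\beta_n\tag{3.2}$$
*for some deterministic $\alpha_n,\beta_n\ge0$. If $\beta_n=0$, or if the noise is unbounded, then $\ell(\widehat m)=\infty$.*

Condition (3.2) holds with $\beta_n=0$ for AIC, FPE and BIC, and for every fixed order $m\ge p+2$. It also holds with $\beta_n=0$ for the penalty $x\widehat\sigma^2m/n$ with $\widehat\sigma^2=Q_K/(n-K)$, for any deterministic $x$. With $\beta_n>0$ it covers every deterministic penalty. For unbounded noise, the penalty in Theorem 3.2 must therefore be random.

Ing and Wei [6, Theorem 2 and Example 1] proved the first alternative below. Theorem 3.3 supplies the second.

**Corollary 1.** *Let $X$ be a causal and invertible ARMA$(p,q)$ process in reduced form, with $q\ge1$. Assume that the noise has a continuous distribution function and moments of all orders. Let $K_n^{2+\delta}\asymp n$ for some $\delta>0$, and let AIC select $\widehat m$ from $\{1,\dots,K_n\}$.*

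- *If (H) holds, then $\ell(\widehat m)/\min_{1\le m\le K_n}(b_m+m/n)\to1$.*
- *If (H) fails, then $\ell(\widehat m)=\infty$ for all large $n$.*

Slow decay of the coefficients can remove the difficulty altogether.

**Theorem 3.4.** *Let $\theta_j^*=aj^{-\gamma}$ with $a>0$, and assume A1 and A2. The noise may be discrete. If $K_n\to\infty$ and $K_n^3\log n=o(n)$, then for every $r>0$*
$$\limsup_{n\to\infty}\mathbb E\|\widehat\Sigma^{-1}\|_{\rm op}^r<\infty .$$
*If A3 holds and $x_n=O(\log n)$ is deterministic, then $\ell(\widehat m)/\min_{m\le K}\ell(m)\to1$.*

## 4 An Explicit Example

The events behind the lower bounds are too rare to appear in simulations, so we give an exact computation instead.

Let $X_t=X_{t-1}/2+\xi_t$, where the $\xi_t$ are independent fair signs. This is the classical process that is τ-dependent but not strongly mixing [1]. Fix $n\ge2$. For $j\ge1$, consider the event that $\xi_{-j}=\xi_n=-1$ and $\xi_t=1$ for $-j<t<n$. These events are disjoint and have probabilities $2^{-n-j-1}$.

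On the $j$-th event, $\varepsilon=2-X_{-1}$ lies in $[2^{2-j},2^{3-j}]$. With $\mathbf g=(2^{-t})_{t=1}^n$ and $\mathbf e_n$ the last basis vector,
$$\mathbf x_0=2\cdot\mathbf 1-\tfrac\varepsilon2\mathbf g-2\mathbf e_n,\qquad\mathbf x_1=2\cdot\mathbf 1-\varepsilon\mathbf g,\qquad\mathbf x_2=2\cdot\mathbf 1-2\varepsilon\mathbf g .$$
The projection of $\mathbf e_n$ on the span of $\mathbf 1$ and $\mathbf g$ is $\alpha\mathbf 1+\beta\mathbf g$. Here $\beta<0$, because the last entry of $\mathbf g$ is below its mean. Hence $\widehat\theta_{2,1}+\widehat\theta_{2,2}=1-\alpha$ and $\widehat\theta_{2,2}=2\beta/\varepsilon+\alpha-1/2$. This gives
$$\widehat X(2)=4\beta/\varepsilon+O(1).$$
Summing over $j$ shows that $\mathbb E|\widehat X(2)|=\infty$.

Thus the forecast of order two has no mean at any sample size. Yet Theorem 3.2, with $x_n=4K\widehat R^2$, gives the selected forecast a risk of $O(\log n/n)$.

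## 5 Proofs

### 5.1 Proof of Theorem 3.1

*Step 1: the selected forecast is unbounded on the unit cube.* Fix a large $n$, and take $X^0,v,d$ from Proposition 3. The number $y_0=v(L)X_n^0$ is nonzero, since $Q_d>0$.

For small $\varepsilon>0$, define data $X^\varepsilon$ by keeping the first $d$ entries of $X^0$ and requiring
$$v(L)X_t^\varepsilon=\varepsilon^2\,\mathbb 1_{t=d+1}+\varepsilon\,\mathbb 1_{t=n-1}+y_0\,\mathbb 1_{t=n}.$$
Then $X^\varepsilon\to X^0$ as $\varepsilon\to0$.

Lemma 1 applies, with $w=1$ and $u=\varepsilon^2$, throughout an open neighbourhood $O_\varepsilon$ of $X^\varepsilon$. Shrink $O_\varepsilon$ so that its diameter is at most $\varepsilon$ and so that $s/\varepsilon$ and $y/y_0$ lie in $[1/2,2]$ on it.

On $O_\varepsilon$, (5.4) gives $Q_{d+1}=O(\varepsilon^2)$. For $m\le d$, the function $Q_m$ is continuous at $X^0$, because $\mathbf M_d$ has full rank there. So for small $\varepsilon$ and every $x\in[0,c_*\log n]$,
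$$Q_m+xm>Q_{d+1}+x(d+1)\qquad(m\le d).$$
Therefore $\widehat m\ge d+1$ and $Q_{\widehat m}=O(\varepsilon^2)$. By (5.5) and (5.6), $\widehat X(\widehat m)=y^2/s+O(1)$. This tends to infinity as $\varepsilon\to0$, uniformly on $O_\varepsilon$ and in $x$.

*Step 2: the noise law.* The data are a linear function of $N=n+K+\deg\vartheta$ noise values. Every data vector in $(-1,1)^{n+K}$ is the image of a point of $(-2,2)^N$. To see this, extend the data by zeros to the past, set $\xi_t=X_t-\sum_j\theta_j^*X_{t-j}$, and use A1.

By Step 1, for each large $n$ and each $r\ge1$ there is a nonempty open box $\prod_{i\le N}I_{n,r,i}\subset(-2,2)^N$ on which
$$\widehat X(\widehat m)^2\ge r\,(16N2^{n+r})^N\quad\text{for all }x\in[0,c_*\log n].$$
Give mass $(16N2^{n+r})^{-1}$ to the uniform law on each of the intervals $\pm I_{n,r,i}$. The resulting measure has mass at most $1/8$ and second moment at most $1/2$.

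Spread the remaining mass uniformly on $[-\rho,\rho]$, with $\rho$ chosen to make the variance one. Then $\rho^2\le24/7<4$. Under this law, $\mathbb E\widehat X(\widehat m)^2\ge r$ for every $r$ and every large $n$. ∎

### 5.2 Proof of Theorem 3.2

Let $\Lambda_n$ be the minimum in (3.1), and let $\Omega'=\Omega\cap\{x_n\le\bar x_n\}$. On $\Gamma$ we have $\widehat R^2\ge1/8$. Hence $\bar x_n\ge K/2$ and $\Lambda_n\ge c\log n/n$.

*The event $\Omega'$.* By Pythagoras' theorem,
$$\frac{Q_m-Q_K}{n}=\|\widehat\Sigma^{1/2}(\widehat\theta_m-\widehat\theta_K)\|^2,\qquad b_m-b_K=\|\Sigma^{1/2}(\theta_m^*-\theta_K^*)\|^2.$$
On $\Omega$, each of these quantities is at most $C$ times the other plus $C\log n/n$. The definition of $\widehat m$ therefore gives, on $\Omega'$,
$$b_{\widehat m}+x_n\widehat m/n\le C_0\Lambda_n .$$
By the Cauchy–Schwarz inequality and A3,
$$\big(\widehat X(\widehat m)-f_{\widehat m}\big)^2\le C\widehat m\widehat R^2\frac{\log n}n\le C\frac{x_n\widehat m}n\le C\Lambda_n .$$

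It remains to bound $|f_{\widehat m}-f_\infty|$. This is at most the maximum of $|f_m-f_\infty|$ over the deterministic set $\mathcal T=\{m\le K:b_m\le C_0\Lambda_n\}\cup\{\infty\}$, where $b_\infty=0$.

Each $f_m-f_{m'}$ is a linear form in the noise with variance $|b_m-b_{m'}|$. Its sub-Gaussian norm is therefore at most $C|b_m-b_{m'}|^{1/2}$. For this metric, $\mathcal T$ has diameter $O(\sqrt{\Lambda_n})$ and is covered by $1+C\Lambda_n/\varepsilon^2$ balls of radius $\varepsilon$. Dudley's inequality [16, Theorem 8.1.6] gives
$$\mathbb E\max_{m\in\mathcal T}(f_m-f_\infty)^2\le C\Lambda_n .$$

*The complement.* Under A2, each moment of $\widehat R$ is bounded by a power of $\log n$. On $\Gamma$ we have $\|\widehat\theta_m\|^2\le8\widehat R^2$, so $\widehat X(\widehat m)^2\le8K\widehat R^4$. By Cauchy–Schwarz, $\Gamma\setminus\Omega'$ contributes $o(1/n)$ to the risk.

If $\widehat m\ge1$, then $Q_{\widehat m-1}\ge x_n\ge4K\widehat R^2$. Proposition 2 thus gives, for all data,
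$$|\widehat X(\widehat m)|\le\widehat R\sqrt{nK}\,(4n)^{K(K+1)}\le\widehat R\,e^{C\log^3n}.$$
Since $\mathbb P(\Gamma^c)\le e^{-cn/\log n}$, the event $\Gamma^c$ also contributes $o(1/n)$. ∎

### 5.3 Proof of Theorem 3.3

Here $n$ is fixed. Write $\phi(L)X=\vartheta(L)\xi$ with $\phi(0)=\vartheta(0)=1$. We use Lemma 1 with $v=(1-z)\phi$, $w=(1-z)\vartheta$ and $d=p+1$. For any constant $a$,
$$Y=v(L)X=w(L)(\xi-a).$$
Only the $N=n+K+q$ noise values with $1-K-q\le t\le n$ can enter $Y$.

Choose $2K+3$ bounded intervals $E_i$ of positive probability, at mutual distances at least $\Delta$, where $\Delta>4C_*\sqrt{\beta_n}$. This is possible in both cases of the theorem.

*Step 1: a nearly constant stretch of noise.* The distribution function is continuous but not Hölder of exponent $1/(2N)$. So there are intervals $J$ of arbitrarily small probability $\varepsilon>0$ and of length at most $\varepsilon^{2N}$.

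Apply Lemma 3 with $k=\lceil1/\varepsilon\rceil$ to $J$, obtaining $I_1$ and $J_1$. Apply it again to $I_1$, obtaining $I_2$ and $J_2$. Fix $a\in I_2$. By Chebyshev's inequality, $|a|\le1+\varepsilon^{-1/2}$.

Let $\mathcal E$ be the event that $\xi_{n-1}\in J_1$, $\xi_{d+1}\in J_2$, and $\xi_t\in I_2$ for all other $t\in[1-K-q,n-1]$. Then $\mathbb P(\mathcal E)\ge(\varepsilon^3/36)^N$.

On $\mathcal E$, put $u=\xi_{d+1}-a\ne0$. Lemma 3 gives
$$Y_t-uw_{t-d-1}=O(\varepsilon|u|)\quad(t\le n-2),\qquad u/s=O(\varepsilon),\qquad|s|\le2\varepsilon^{2N}.$$
Also, $y-\xi_n$ depends only on the past, and $y=O(\varepsilon^{-1/2})$ when $\xi_n\in\bigcup E_i$. For such $\xi_n$, (5.4) gives $Q_{p+2}=O(\varepsilon)$. For small $\varepsilon$, (3.2) and (5.5) then give
$$|s\,\widehat\theta_{\widehat m,1}-y|\le\Delta/4.\tag{5.1}$$

*Step 2: the last innovation.* Condition on a past $(\xi_t)_{t<n}$ in $\mathcal E$. The design matrices are now fixed, so each $\widehat\theta_m$ is affine in $\xi_n$. Let $\kappa_m$ be the slope of $\widehat\theta_{m,1}$. Then $\widehat X(m)$ is a polynomial of degree at most two in $\xi_n$, with quadratic coefficient $\kappa_m$.

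For each $i$, some order is selected on a set $E_i'\subset E_i$ carrying at least a fraction $1/(K+1)$ of the probability of $E_i$. Three of these sets share the same order $m$. Applying (5.1) at points of two of them gives $|s\kappa_m-1|\le1/2$, so $|\kappa_m|\ge1/(2|s|)$.

The second divided difference of $\widehat X(m)$ at any three points equals $\kappa_m$. Hence $|\widehat X(m)|\ge\Delta^2|\kappa_m|/3$ throughout at least one of the three sets. It follows that
$$\mathbb E\widehat X(\widehat m)^2\ge c\,\varepsilon^{3N}\varepsilon^{-4N},$$
with $c>0$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### 5.4 Proof of Theorem 3.4

The first $4K$ rows of $\mathbf M_K$ involve a vector $Z$ of $T=5K-1$ consecutive observations. Applied to $v\in\mathbb R^K$, these rows give $V_vZ$, where $V_v$ is a convolution matrix with $\|V_v\|_{\rm op}\le\sqrt K\|v\|$. For unit $v$, Lemma 2 shows that all $4K$ singular values of $V_v$ are at least $(2T)^{-K}$.

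Let $0<\varepsilon<1$. Take an $\varepsilon^2/\sqrt K$-net of the unit sphere with at most $(3\sqrt K/\varepsilon^2)^K$ points. If $\sigma_K\le\varepsilon$ and $\|Z\|\le1/\varepsilon$, then $\|V_vZ\|\le2\varepsilon$ for some $v$ in the net. For each $v$, the set of such $Z$ has volume at most
$$(2/\varepsilon)^{K-1}\big(4\varepsilon(2T)^K\big)^{4K}.$$
Proposition 4 therefore gives
$$\mathbb P(\sigma_K\le\varepsilon)\le e^{CK^2\log K}\varepsilon^K+\mathbb P(\|Z\|>1/\varepsilon).$$
The last term is at most $C_j(\sqrt T\varepsilon)^j$ for every $j$. Integrating, $\mathbb E\sigma_K^{-4r}\le e^{CK^2\log K}$ for large $n$.

By Cauchy–Schwarz and Proposition 1,
$$\mathbb E\|\widehat\Sigma^{-1}\|_{\rm op}^r\le8^r+n^r\exp(CK^2\log K-cn/K)=8^r+o(1).$$

Now assume A3 and $x_n=O(\log n)$. Since $Q_{\widehat m}-Q_K\le x_nK$, we have $\|\widehat\theta_{\widehat m}-\theta_K^*\|^2\le C\log^2n/n$ on $\Omega$. Off $\Omega$ we use
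$$\max_m\|\widehat\theta_m\|^2\le\|\widehat\Sigma^{-1}\|_{\rm op}\|\mathbf x_0\|^2/n,$$
whose right side has bounded moments of all orders. Hence $\mathbb E(\widehat X(\widehat m)-f_K)^2$ and $\max_m\mathbb E(\widehat X(m)-f_m)^2$ are both $O(\log^3n/n)$.

By (2.2), $b_m\ge b_K\ge cK^{1-2\gamma}$, which is much larger. The triangle inequality in $L^2$ shows that $\ell(\widehat m)$ and $\min_m\ell(m)$ are both equivalent to $b_K$. ∎

### 5.5 Proof of Proposition 1

For a polynomial $u$, the map from $\xi$ to $(u(L)X_t)_{t=1}^n$ has operator norm at most $C\|u\|_1$ and Hilbert–Schmidt norm at most $C\sqrt n\|u\|$. The Hanson–Wright inequality [11] extends to infinite sequences by truncation. It shows that $n^{-1}\sum_t(u(L)X_t)(w(L)X_t)$ deviates from its mean by more than $\lambda$ with probability at most
$$2\exp\Big(-cn\min\Big\{\frac{\lambda^2}{\|u\|^2\|w\|_1^2},\frac{\lambda}{\|u\|_1\|w\|_1}\Big\}\Big).$$
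Take $\lambda=1/16$, and let $u=w$ range over a $1/4$-net of the unit sphere with at most $9^K$ points. This proves the first claim.

For the second, take $w=1-\sum_i\theta_{m,i}^*z^i$. By (2.2), $\|\theta_m^*-\theta^*\|^2\le4b_m\le Cm^{1-2\gamma}$, so $\|w\|_1\le C$. If $u$ is a unit vector supported on the lags $1,\dots,m$, the mean is zero.

Take $\lambda=C'\sqrt{\log n/n}$ with $C'$ large. A union bound over at most $K9^K=n^{O(1)}$ choices of $(m,u)$ gives
$$\max_m\|\mathbf M_m^\top(\mathbf x_0-\mathbf M_m\theta_m^*)\|/n\le2\lambda$$
outside an event of probability $n^{-4}$. On $\Gamma$, the normal equations give the claim. ∎

### 5.6 Proof of Proposition 2

By scaling, assume $\widehat R=1$. Put $\tau=(4n)^{-K-1}$ and $\sigma_0=1$. Suppose that $\sigma_m<\tau^m$. Then some $0\le d<m$ satisfies
$$\sigma_d\ge\tau^d,\qquad\sigma_{d+1}<\tau^{d+1},\qquad Q_d\ge4K .$$
By Lemma 2, there is a real polynomial $v$ with $\deg v\le d$ and $\mathcal M(v)=1$ such that $Y=v(L)X$ satisfies
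$$\|(Y_0,\dots,Y_{n-1})\|\le\varepsilon:=2^d\tau^{d+1}.$$
We derive incompatible bounds on $|Y_n|$.

*Step 1: $|Y_n|\le\sqrt{eK}+o(1)$.* Let $\kappa=(1-1/K)^{1/2}$. Factor $v(z/\kappa)=B(z)w(z)$, where $B$ is a finite Blaschke product and $w$ is a polynomial of degree at most $d$ with no zeros in the open unit disc. Then
$$1\le|w(0)|=\mathcal M\big(v(\cdot/\kappa)\big)\le\kappa^{-d}\le\sqrt e .$$
Put $h(z)=1/w(\kappa z)$. Since $h(z)v(z)=B(\kappa z)$ and $\|B\|=1$, Cauchy–Schwarz gives $\|hv\|_1\le\sqrt K$.

The coefficients of $h$ are dominated by those of $(1-\kappa z)^{-K}$. Therefore
$$\|h\|_1\le(2K)^K,\qquad\sum_{j>n}|h_j|\le\kappa^{n/2}(1-\sqrt\kappa)^{-K}\le e^{-n/(4K)}(4K)^K .$$
Extend the data by zeros to the past, so that $|Y_t|\le2^K$ for all $t\le n$. From $|\sum_jh_jY_{n-j}|\le\sqrt K$ we get
$$|h_0Y_n|\le\sqrt K+(2K)^K\varepsilon+(8K)^Ke^{-n/(4K)}=\sqrt K+o(1).$$
The claim follows, since $|h_0|\ge e^{-1/2}$.

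*Step 2: $|Y_n|\ge(1-o(1))\sqrt{Q_d}$.* The space $F=\operatorname{span}(\mathbf x_0,\dots,\mathbf x_d)$ has dimension $d+1$. Let $y=\sum_iA_i\mathbf x_i\in F$ with $\|y\|\le1$. Then
$$|A_0|\le Q_d^{-1/2}\le1,\qquad\|(A_1,\dots,A_d)\|\le(1+\sqrt n)\tau^{-d}.$$
Hence $\|A\|_1\varepsilon\le n2^d\tau$.

Define $V:\mathbb R^n\to\mathbb R^{n-d-1}$ by $Vy=(v(L)y_t)_{d<t<n}$. Up to reversal of time, $V^\top$ is multiplication by $v$. By Lemma 2, $V$ is onto and its singular values are at least $n^{-d}$.

For $y$ as above, $v(L)y_t=A(L)Y_t$ when $d<t\le n$, so $\|Vy\|\le n2^d\tau$. Every unit vector of $F$ is therefore within $\delta=n^{d+1}2^d\tau$ of $\ker V$. The two spaces have equal dimension, so every unit vector of $\ker V$ is also within $\delta$ of $F$.

Factor $v=B_0w_0$ as in Step 1, with $B_0$ real and $|w_0(0)|=1$. Let $r_t$ be the coefficient of $z^{n-t}$ in $B_0$, for $1\le t\le n$. For $d<t\le n$,
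$$v(L)r_t=\langle z^{n-t}v,B_0\rangle=\langle z^{n-t}w_0,1\rangle .$$
So $r\in\ker V$, $\|r\|\le1$ and $|v(L)r_n|=1$.

Let $y$ be the projection of $r$ on $F$. Then
$$1-2^d\delta\le|v(L)y_n|\le|A_0Y_n|+\|A\|_1\varepsilon\le|Y_n|Q_d^{-1/2}+n2^d\tau .$$
Both error terms are at most $1/n$, which proves the claim.

The two steps give $Q_d\le(e+o(1))K$. This contradicts $Q_d\ge4K$, so $\sigma_m\ge\tau^m\ge\tau^K$. ∎

### 5.7 Proof of Proposition 3

The data are a short chirp at the end of the sample plus a sum of sinusoids. The chirp keeps $Q_d$ of order at least $\log n$. Adding the sinusoids makes every smaller order much worse.

Put $l=\lfloor\min(C_K,1)\log n/400\rfloor$, $k=40l$ and $d=l+2k$. Then $d<K$ for large $n$.

*Step 1: the construction.* Let
$$B(z)=\frac{1+2z}{2+z},\qquad g=B^l-B^{l-2}.$$
We claim that $\sup_j|g_j|\le C_1l^{-1/2}$, with $C_1$ absolute (compare [15]). Write $B(e^{it})=e^{i\varphi(t)}$ with $\varphi(0)=0$. Then $\varphi(\pm\pi)=\pm\pi$, and
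$$g(e^{it})=2i\sin\varphi(t)\,e^{i(l-1)\varphi(t)},\qquad\varphi''(t)=\frac{3\sin t}{4(5/4+\cos t)^2}.$$
Van der Corput's lemma [14, Chapter VIII] bounds $|\int_Ie^{i\Phi}\chi|$ by $C(\min_I|\Phi''|)^{-1/2}(\sup_I|\chi|+\int_I|\chi'|)$.

Split $[-\pi,\pi]$ dyadically according to the distance to $\pi\mathbb Z$. At distance about $2^{-j}$ we have $|\varphi''|\ge c2^{-j}$, while $\sin\varphi$ has size and variation $O(2^{-j})$. These intervals contribute $O(2^{-j/2}l^{-1/2})$ to any Fourier coefficient. Summing over $j$ proves the claim.

For $1-k\le r\le k$, let $\zeta_r=\exp(i\pi(2r-1)/(4k))$. These points form conjugate pairs in the right half-plane. Define
$$P=\prod_r(z-\zeta_r),\qquad v=(1+2z)^lP,\qquad X^0_{n-j}=\frac{\sqrt l}{3C_1}\,g_j+\frac1{6k}\sum_r\zeta_r^j .$$
The data are real and bounded by $2/3$, and $v(0)=1$.

For a polynomial $A$, put $g_j^A=\sum_iA_ig_{j+i}$ for $j\ge0$. Then
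$$A(L)X_{n-j}^0=\frac{\sqrt l}{3C_1}\,g_j^A+\frac1{6k}\sum_rA(\zeta_r)\zeta_r^j .$$
Since $B(1/z)=1/B(z)$, every $w$ analytic on the closed unit disc satisfies
$$\sum_jw_jg_j^A=\frac1{2\pi i}\oint_{|z|=1}A\,w\,B^{-l}(1-B^2)\,\frac{dz}z.\tag{5.2}$$
Taking $A=v$ and $w=z^j$ with $j\ge1$ proves assertion 1.

*Step 2: the two parts cannot cancel.* We show that, for large $n$ and all $A$ of degree at most $K$,
$$\|(A(L)X^0_t)_{t=1}^n\|\ge c\sqrt l\,\|g^A\|+c\frac{\sqrt n}{k}\Big(\sum_r|A(\zeta_r)|^2\Big)^{1/2}.\tag{5.3}$$

The space of functions $U(z)/(2+z)^l$ with $\deg U\le l$ contains $g$ and is invariant under the backward shift. So it contains $g^A$. Thus $g^A/B^l$ is analytic on $|z|\ge1$, including at infinity, and has $L^2$ norm $\|g^A\|$ on the circle. On $|z|=3/2$ this gives $|g^A(z)|\le2\cdot8^l\|g^A\|$. Hence
$$|g_j^A|\le2\cdot8^l(2/3)^j\|g^A\|,$$
and the indices $j\ge\sqrt n$ carry a fraction $o(1)$ of the norm of $g^A$.

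Next, $|\zeta_r-\zeta_{r'}|\ge|r-r'|/k$. Summing geometric series shows that, over any $N$ consecutive indices,
$$\sum_j\Big|\sum_r\alpha_r\zeta_r^j\Big|^2=(N+O(k^2))\|\alpha\|^2 .$$
Put $f=\sqrt l\,g^A/(3C_1)$ and $\alpha_r=A(\zeta_r)/(6k)$. Restricting to $j<\sqrt n$ bounds the left side of (5.3) below by $(1-o(1))\|f\|-2n^{1/4}\|\alpha\|$. Restricting to $\sqrt n\le j<n$ bounds it below by $\frac12\sqrt n\|\alpha\|-o(1)\|f\|$. Averaging the two bounds proves (5.3).

Suppose that $A=z\widetilde A$, with $\deg\widetilde A<d$, makes the left side of (5.3) vanish. Then $P$ divides $\widetilde A$, and $g^A=0$. By (5.2), $\widetilde AB^{-l}(1-B^2)$ has no pole at $-1/2$. So $v$ divides $\widetilde A$, which forces $\widetilde A=0$. This proves assertion 2.

*Step 3: the residuals.* Let $A(0)=1$. Taking $w=B^l$ in (5.2) gives $\|g^A\|\ge1-B(0)^2=3/4$. By (5.3),
$$Q_d\ge c\,l .$$

Now assume also that $\deg A\le d-1$. The residues of $A/(zv)$ sum to zero, and the residue at $0$ is $1$. We bound the others.

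We have $|P'(\zeta_r)|\ge(k!/k^k)^2\ge e^{-2k}$ and $|1+2\zeta_r|\ge1$. So the residue at $\zeta_r$ has modulus at most $e^{2k}|A(\zeta_r)|\le n^{1/5}|A(\zeta_r)|$.

For the residue at $-1/2$, let $W$ be the Taylor polynomial of degree $l-1$, at that point, of
$$G=\frac{B^l}{zv(1-B^2)}=\frac1{z(2+z)^lP\,(1-B^2)} .$$
By (5.2) with $w=zW$, this residue equals $\sum_jw_jg_j^A$.

On the disc $|z+1/2|\le1/20$ we have $|z-\zeta_r|\ge\sqrt5/2-1/20>1.06$. Hence $|G|\le3\cdot1.06^{-80l}$ there. Cauchy's estimates give, on the unit circle,
$$|W|\le3\cdot1.06^{-80l}\sum_{j<l}30^j\le3^{-l}.$$
Altogether,
$$1\le3^{-l}\|g^A\|+n^{1/5}\sum_r|A(\zeta_r)| .$$
By (5.3), $Q_{d-1}\ge n^c$ for some $c>0$. Since $Q_m$ is nonincreasing in $m$ and $Q_d\ge cl$, assertion 3 follows. ∎

### 5.8 Proof of Proposition 4

*Step 1: a moment representation.* We have $\theta_j^*=\int_0^1s^{j-1}\rho(s)\,ds$, where $\rho$ is a positive multiple of $(\log1/s)^{\gamma-1}$. With $G(z)=\int_0^1\rho(s)(z-s)^{-1}ds$,
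$$\sum_{j\ge1}\psi_jz^{-j}=\frac{G(z)}{1-G(z)} .$$
Consider the positive operator $f\mapsto sf+\langle f,1\rangle1$ on $L^2(\rho\,ds)$, and let $\nu$ be its spectral measure at the vector $1$. By the rank-one resolvent formula, the right side above is the Cauchy transform of $\nu$. Thus $\psi_j=\int s^{j-1}d\nu$. The mass of $\nu$ is $\theta_1^*<1$, and its support lies in $[0,1]$ because $\psi$ is bounded.

By Stieltjes inversion, the absolutely continuous part of $\nu$ has density $\rho(s)/|1-G(s+i0)|^2$. Extended by zero, $\rho$ is Hölder continuous on $[1/4,2]$. So $G(s+i0)$ is bounded on $[1/2,1]$, and there
$$d\nu\ge c(1-s)^{\gamma-1}ds .$$

*Step 2: no finite filter removes the tail.* Let $u\in\mathbb R^T$ and $\tau=\|u\|$. Assume $\log\tau\ge C'T\log T$, with $C'$ a large constant. Put $U(s)=\sum_tu_ts^{t-1}$. For $j\ge0$, the coefficient of $\xi_{-j}$ in $\sum_tu_tX_t$ is $h(j)$, where
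$$h(z)=\int U(s)s^zd\nu(s).$$

For $j\ge2$, expand $U$ in Legendre polynomials on $I_j=[1-1/j,1-1/(2j)]$. The normalized ones of degree below $T$ are bounded by $(Cj)^T$ on the unit circle. Hence $\int_{I_j}U^2\ge\tau^2j^{-CT}$. By Step 1,
$$\sqrt T\,\tau\sup_{i\ge j}|h(i)|\ge\sum_tu_th(j+t-1)=\int U^2s^jd\nu\ge\tau^2j^{-CT}.$$

Choose $0<\eta\le1$ such that $|\mathbb Ee^{ix\xi_0}|\le e^{-x^2/4}$ for $|x|\le\eta$. Since $h(j)\to0$, there is a last integer $J$ with $|h(J)|>\eta$. The preceding bound gives $J+1\ge\tau^{1/(CT)}$. Consequently
$$J\ge C''T\log^3\tau,$$
where $C''$ can be made as large as needed by increasing $C'$.

*Step 3: many coefficients have size about $\eta$.* The function $h$ is analytic and bounded by $\sqrt T\tau$ on $\operatorname{Re}z>0$. Let $p$ be its Taylor polynomial at $3J/2$, of degree $D=\lceil3\log\tau\rceil$. On $[J,2J]$,
$$|h-p|\le\sqrt T\tau3^{-D}\le\eta/10 .$$
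So $|p(J)|\ge0.9\eta$, while $|p|\le1.1\eta$ at the integers of $(J,2J]$.

Markov's inequality for polynomials on $[J,2J]$ reads $\sup|p'|\le2D^2\sup|p|/J$. As $J\ge100D^2$, it first gives $\sup|p|\le1.2\eta$. It then gives $\eta/2\le|h(j)|\le\eta$ for all integers $j$ with $J<j\le J+J/(10D^2)$. By independence,
$$\Big|\mathbb E\exp\Big(i\sum_tu_tX_t\Big)\Big|\le\exp\Big(-\frac{\eta^2}{16}\Big\lfloor\frac J{10D^2}\Big\rfloor\Big)\le\tau^{-T-1}.$$
This holds outside the ball of radius $e^{C'T\log T}$. Fourier inversion gives the result. ∎

### 5.9 Technical Lemmas

**Lemma 1.** *Fix integers $d<K$ and $n\ge K+d+3$. Fix real polynomials $v,w$ with $v(0)=w(0)=1$ and $\deg v\le d$. There are $\delta,C_*>0$, depending only on these, with the following property.*

*Put $Y_t=v(L)X_t$ for $d+1-K\le t\le n$, and write $s=Y_{n-1}$ and $y=Y_n$. Suppose that, for some $u$ with $0<|u|\le|s|$,*
$$|Y_t-uw_{t-d-1}|\le\delta|u|\qquad(t\le n-2).$$
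*Then, for every $m\le K$,*
$$Q_{d+1}^{1/2}\le C_*\big(|s|+|yu/s|\big),\tag{5.4}$$
$$|s\,\widehat\theta_{m,1}-y|\le C_*Q_m^{1/2},\tag{5.5}$$
$$|\widehat X(m)-y\,\widehat\theta_{m,1}|\le C_*\big(Q_m^{1/2}|s/u|+\widehat R\big).\tag{5.6}$$

*Proof.* The filter $(1-yz/s)v$ has residuals $Y_t-yY_{t-1}/s$. The last one vanishes, and the others are $O(|s|+|yu/s|)$. This proves (5.4).

Let $A=1-\sum_i\widehat\theta_{m,i}z^i$ and $\eta=Q_m^{1/2}$. Applying $v(L)$ to the residuals $A(L)X_t$ gives
$$A(L)Y_t=O(\eta)\qquad(d<t\le n).$$
The equations for $t=d+1,\dots,d+1+K$ form a linear system in $A_0,\dots,A_K$. Its matrix is $u(W+O(\delta))$, where $W=(w_{j-i})$ is triangular with unit diagonal. For small $\delta$ we get $|u|\|A\|=O(\eta)$. The equation for $t=n$ now reads $y+A_1s=O(\eta)$, which is (5.5).

Finally, extend the data by setting $X_{n+1}=\widehat X(m)$, so that the residual at time $n+1$ is zero. The equation for $t=n+1$ gives $Y_{n+1}+A_1y+A_2s=O(\eta)$. Since $Y_{n+1}=\widehat X(m)+O(\widehat R)$ and $A_2=O(\eta/|u|)$, this is (5.6). ∎

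**Lemma 2.** *If $v\ne0$ and $\deg v\le d$, then $\|v\|_1\le2^d\mathcal M(v)$. If also $\deg(vp)<N$, then $\|vp\|\ge N^{-d}\mathcal M(v)\|p\|$.*

*Proof.* Up to a unimodular constant, $v/\mathcal M(v)$ is a product of at most $d$ factors $1-\alpha z$ or $z-\alpha$ with $|\alpha|\le1$. This gives the first bound.

Modulo $z^N$, we have $p=(1-\alpha z)p\sum_{j<N}\alpha^jz^j$. So $\|p\|\le N\|(1-\alpha z)p\|$. Reversing the coefficients gives the same bound for $z-\alpha$. Apply this to each factor in turn. ∎

**Lemma 3.** *Let $\mu$ be an atomless law, $J$ a bounded interval with $\mu(J)>0$, and $k\ge3$ an integer. There are subintervals $I,J'$ of $J$ with*
$$\mu(I)\ge\frac{\mu(J)}{3k},\qquad\mu(J')=\frac{\mu(J)}3,\qquad\operatorname{dist}(I,J')\ge\frac{k|I|}3>0 .$$

*Proof.* Cut $J$ into three intervals of equal mass. Cut the middle one into $k$ pieces of equal length, and let $I$ be the heaviest. Let $J'$ be the outer third that is farther from $I$. Its distance to $I$ is at least $(k-1)|I|/2\ge k|I|/3$. ∎
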